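# Certifying Approximate Data Removal: A Short Proof and Necessary Corrections

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the unlearning and generalization theorem of Suriyakumar and Wilson for the proximal infinitesimal jackknife. Deleting training points and inserting a test point both reweight the losses and leave the regularizer unchanged. One elementary inequality therefore controls retraining, the jackknife error and generalization, whether or not the regularizer is smooth. The proof needs no intermediate Newton estimator, no induction over requests and no external generalization theorem. It covers inexact training and data-dependent deletions. The printed algorithm and theorem need corrections, which we justify by counterexamples and which leave the rate unchanged.

## 1 Introduction

The right to be forgotten lets people withdraw their data from an organization, and it arguably extends to the models trained on that data. Retraining after every request is expensive. Suriyakumar and Wilson [13] proposed inverting the full-data Hessian once and answering each request with a noisy infinitesimal jackknife (IJ) update. Their main result [13, Theorem 1] says that noise of order $m^2/n^2$ certifies the removal of $m$ of $n$ points in dimension $d$, at an excess population risk of order
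$$\frac{m^2}{n^2}\cdot\frac{\sqrt{d\ln(1/\delta)}}{\epsilon}+\frac mn .$$

*How much analysis does this guarantee require?* We show that it follows from comparing the slopes of a strongly convex function at the two ends of a segment, together with one Taylor expansion and a Gaussian tail bound. We make three contributions.

- *One argument for smooth and non-smooth regularizers.* We compare the IJ objective directly with the retraining objective. The regularizer cancels, and the gradient of what remains is a Taylor remainder.
- *Generalization from the same inequality.* We treat the test point as one more change of weights. This replaces the learning guarantee that earlier proofs import.
- *A corrected statement.* We identify where the printed result fails and prove the repaired result at the original rate, for every convex regularizer.

The entire proof is in Appendix A.

## 2 Related Work

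Guo et al. [5] certified Newton updates by bounding a gradient residual. Sekhari et al. [11] introduced the definition used here and proved population risk bounds for a Newton step with the retained-data Hessian. Regehr, Kamath and Lowy [9] recently sharpened that analysis and nearly determined the optimal risk of unlearning. These results concern smooth objectives. The risk analyses in [9, 11, 13] use the learning guarantee of Shalev-Shwartz et al. [12] as a separate ingredient.

Viewing deletion as reweighting is the classical idea behind the IJ. Giordano et al. [4] use it to bound the IJ error directly for smooth problems. Wilson, Kasy and Mackey [14] treat non-smooth regularizers in leave-one-out cross-validation, reaching the IJ through a Newton estimator. The proof in [13] builds on their optimizer comparison lemma, as does the work of Lev and Wilson [7] on weighted objectives. Our Lemma 2 is the strongly convex case of that lemma, and we prove it in full.

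Our other tools are also known. Comparing an estimator with the minimizer on a sample enlarged by the test point is a leave-one-out stability argument; see Bousquet and Elisseeff [2] and especially Mourtada and Gaïffas [8]. The noise calibration is the Gaussian mechanism [3, Theorem A.1]. The map (5) below comes from the Pasch–Hausdorff envelope [10, Chapter 9]. Our contribution is an arrangement of these ideas in which one inequality supplies every distance estimate.

## 3 Methods and Results

**Learning.** Let $f(z,\theta)=\ell(z,\theta)+\lambda\pi(\theta)$ for $\theta\in\mathbb R^d$. The population risk $F(\theta)=\mathbb E_{z\sim\mathcal D}f(z,\theta)$ is assumed finite, with minimizer $\theta^*$. For $S=(z_1,\dots,z_n)$, let $\hat\theta_n$ minimize $F_n=\frac1n\sum_i f(z_i,\cdot)$. The learning algorithm $A$ returns a point within distance $\eta$ of the minimizer of its objective. In [13], $\eta=O(1/n^2)$. We write $\theta_0=A(S)$.

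**Unlearning.** Let $U$ index $m$ deleted points, where $1\le m<n$. Retraining targets the minimizer $\hat\theta_{n,-U}$ of
$$F_{n,-U}=w\sum_{i\notin U}\ell(z_i,\cdot)+\lambda\pi .$$
The definition in [13] takes $w=1/(n-m)$, while the update and the calculations there correspond to $w=1/n$. We allow both. In either case the regularizer cancels from the difference
$$h:=F_n-F_{n,-U}=\sum_{i=1}^n a_i\,\ell(z_i,\cdot),\qquad a_i=\tfrac1n-w\,\mathbf 1\{i\notin U\}.\tag{1}$$
The total change of weight $\tau=\sum_i|a_i|$ equals $m/n$ if $w=1/n$, and $2m/n$ if $w=1/(n-m)$.

**Definition 1** ($(\epsilon,\delta)$-unlearning [11]). Let $\mathcal M$ be a removal mechanism with stored statistics $T$. For fixed $S$ and $U$, put
$$X=\mathcal M(U,A(S),T(S)),\qquad Y=\mathcal M(\emptyset,A(S\setminus U),T(S\setminus U)).$$
The mechanism is $(\epsilon,\delta)$-unlearning if, for all $S$, $U$ and measurable $\mathcal T$,
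$$\Pr(X\in\mathcal T)\le e^\epsilon\Pr(Y\in\mathcal T)+\delta\quad\text{and}\quad\Pr(Y\in\mathcal T)\le e^\epsilon\Pr(X\in\mathcal T)+\delta .$$

As in [11], the reference run $Y$ returns $A(S\setminus U)$ plus noise of the same scale as in $X$.

### 3.1 Unlearning regularized empirical risk minimizers

Write $f=g+r$, where $(g,r)=(f,0)$ if $\pi$ is smooth and $(g,r)=(\ell,\lambda\pi)$ otherwise. Set
$$g_n=\frac1n\sum_i g(z_i,\cdot),\qquad H=\nabla^2g_n(\theta_0),\qquad \operatorname{prox}^H_r(v)=\arg\min_{\theta\in\mathbb R^d}\ \tfrac12\|\theta-v\|_H^2+r(\theta).$$

> **Algorithm 1** (Online IJ unlearning of [13], corrected).
>
> **Store:** $H$, $H^{-1}$, $\nabla g_n(\theta_0)$, $s=\sum_i\nabla\ell(z_i,\theta_0)$, and $u=0$.
>
> **On request $j$:** add $j$ to $U$ and add $\nabla\ell(z_j,\theta_0)$ to $u$.
>
> **Compute:** $\nabla h(\theta_0)=wu+(\frac1n-w)s$, and
> $$\bar\theta=\operatorname{prox}^H_r\big(\theta_0-H^{-1}\nabla g_n(\theta_0)+H^{-1}\nabla h(\theta_0)\big).\tag{2}$$
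>
> **Return:** $\tilde\theta=\bar\theta+\sigma$, where $\sigma\sim\mathcal N(0,c^2I)$.

For smooth $\pi$, exact training and $w=1/n$, formula (2) is the update $\hat\theta_n+\frac1nH^{-1}\sum_{j\in U}\nabla\ell(z_j,\hat\theta_n)$ of [13]. The term $-H^{-1}\nabla g_n(\theta_0)$ vanishes in that case. It is needed in the proximal branch, where [13] omits it. For the noise we follow the appendix of [13], which differs from its algorithm box. Only the law of the total noise matters, so it may also be accumulated across requests.

**Guarantees.** No function is both Lipschitz and strongly convex on all of $\mathbb R^d$. We therefore impose the hypotheses of [13] only on a fixed closed convex set $\Theta$ that contains the learner's outputs and the minimizers of all empirical objectives, which are assumed to exist. For positive constants $\mu,L,M,C$, the conditions are that for every $z$, on $\Theta$,
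$$\|\nabla g\|\le L,\qquad \nabla^2g\succeq\mu I,\qquad \nabla^2 g\text{ is }M\text{-Lipschitz},\qquad\|\nabla^2\ell\|\le C.\tag{3}$$
The constants have the meanings they have in the proofs of [13].

**Assumption 1** (Smooth regularizer). Condition (3) holds with $g=f$. If $w=1/n$, then also $\|\nabla\ell\|\le L$ on $\Theta$, as the proof in [13] requires.

**Assumption 2** (Non-smooth regularizer). Condition (3) holds with $g=\ell$, and $\pi:\mathbb R^d\to\mathbb R$ is convex.

Define
$$R=\eta+\frac{\tau L}{\mu},\qquad \Delta=\eta+\frac{\tau CR}{\mu}+\frac{MR^2}{2\mu}.$$

**Lemma 1** (Proximity to the retrained model). *Under Assumption 1 or 2, for every $S$ and $U$,*
$$\|\hat\theta_n-\hat\theta_{n,-U}\|\le\frac{\tau L}{\mu}\qquad\text{and}\qquad\|\bar\theta-\hat\theta_{n,-U}\|\le\Delta-\eta.\tag{4}$$

The risk calculation in [13] treats the whole objective as $L$-Lipschitz wherever the noisy output lands. Assumption 2 does not imply this. We prove the risk bound under that extra hypothesis, and we also remove the hypothesis by passing the output through the data-independent map
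$$P(v)\in\arg\min_{\theta\in\Theta}\ r(\theta)+L\|\theta-v\|.\tag{5}$$
The minimum is attained because (3) forces $\operatorname{diam}\Theta\le2L/\mu$. Ties are broken by a fixed measurable rule that prefers $v$. Thus $P$ is the projection onto $\Theta$ when $r=0$, and it fixes every point of $\Theta$ when $r$ is $L$-Lipschitz.

**Theorem 1** (Unlearning and generalization). *Let Assumption 1 or 2 hold. Let $0<\epsilon\le1$, $0<\delta<1$ and $c\ge\Delta\sqrt{2\ln(1.25/\delta)}/\epsilon$.*

*(a) Algorithm 1 is $(\epsilon,\delta)$-unlearning.*

*(b) Let $S\sim\mathcal D^n$, and let $U$ be any set of size $m$, possibly depending on $S$ and on earlier outputs. If each $f(z,\cdot)$ is $L$-Lipschitz on $\mathbb R^d$, then*
$$\mathbb E\,F(\tilde\theta)-F(\theta^*)\le L\big(c\sqrt d+\Delta\big)+\frac{4mL^2}{\mu n}.\tag{6}$$

*(c) Without the Lipschitz hypothesis in (b), the mechanism that returns $P(\tilde\theta)$ is $(\epsilon,\delta)$-unlearning and satisfies (6) with the right side doubled.*

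The proofs of Lemma 1 and Theorem 1 are in Appendix A.

**Comparison to previous results.**

*Comparison of rates.* The appendix of [13] calibrates the noise to
$$\Delta_0=\frac{m^2(2CL\mu+ML^2)}{\mu^3n^2}.$$
For $\eta=0$, our $\Delta$ equals $\Delta_0/2$ if $w=1/n$, so that calibration is admissible. It equals $2\Delta_0$ if $w=1/(n-m)$. Taking $\eta=O(1/n^2)$ adds $O(1/n^2)$ to $\Delta$, so $\Delta=O(\Delta_0)$ still holds. Since $\Delta\le\frac32c$, the smallest admissible $c$ turns (6) into
$$O\!\left(\frac{m^2(2CL^2\mu+ML^3)}{\mu^3n^2}\cdot\frac{\sqrt{d\ln(1.25/\delta)}}{\epsilon}+\frac{4mL^2}{\mu n}\right).$$
This is the bound of [13, Theorem 1], where the constant $1.25$ is absorbed into the $O(\cdot)$. The range $\epsilon\le1$ is that of the Gaussian mechanism invoked there. That calibration fails for large $\epsilon$ [1].

*Comparison of proofs.* The table shows what has been removed.

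| Step | Proof in [13] | Proof here |
|---|---|---|
| IJ error | Passes through a Newton surrogate | One direct comparison |
| Non-smooth $\pi$ | Second set of surrogates | No separate case |
| Online requests | Two inductions | A running sum |
| Generalization | Imported from [12] | The same comparison, with one point added |
| Inexact training | Stated but not analyzed | One triangle inequality per run |

**Remark 1.** In the smooth case, the term $H^{-1}\nabla g_n(\theta_0)$ may be dropped even when $\eta>0$. Since $\nabla g_n(\hat\theta_n)=0$, Taylor's theorem bounds its norm by $\eta+M\eta^2/(2\mu)$. Adding this amount to $\Delta$ gives Theorem 1 for the smooth update without that term, at the same rate.

## 4 Failure modes of the uncorrected statement

The changes made above cannot be omitted.

**Proposition 1.** *Take $d=m=1$, $\eta=0$, fixed $\epsilon$ and $\delta<1$, and noise of standard deviation $c=\Theta(n^{-2})$.*

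1. *Without the term $-H^{-1}\nabla g_n(\theta_0)$, the proximal update can fail to unlearn.*
2. *The smooth update for $w=1/n$ can fail to unlearn if retraining uses $w=1/(n-1)$.*
3. *Under Assumption 2 alone, the excess risk of $\tilde\theta$ has no bound in terms of $\mu,L,M,C,n,\epsilon,\delta$.*

*Proof.* Let $\ell(z,\theta)=\frac12(\theta-z)^2$, $\Theta=[0,3]$ and $n\ge3$.

For 1, take all $z_i=3$ and $\lambda\pi(\theta)=|\theta|$. Then $\hat\theta_n=2$ and $H=1$. The printed update soft-thresholds $2-\frac1n$ to $1-\frac1n$. Retraining gives $2$ or $2-\frac1{n-1}$, depending on $w$.

For 2, take all $z_i=3$ and $\lambda\pi(\theta)=\theta^2/2$. Training and retraining both give $\frac32$, while the update gives $\frac32-\frac3{4n}$.

In both cases, the gap between the two Gaussian means divided by $c$ tends to infinity. A half-line ending at their midpoint then has probability tending to $1$ in one run and to $0$ in the other. This violates Definition 1.

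For 3, let $\mathcal D$ be the point mass at $0$ and let $\pi(\theta)=|\theta|$. Then $\tilde\theta=\sigma$, and the excess risk is $c^2/2+\lambda\,\mathbb E|\sigma|$. This is unbounded in $\lambda$, while the constants in (3) do not depend on $\lambda$. ∎

## 5 Discussion

The proof is short because every pair of objectives that it compares has the same regularizer. Only their differences are differentiated, so a non-smooth penalty needs no separate treatment. The same observation applies to the test point, which is why generalization needs no further theory.

The scope is that of the original theorem. Definition 1 certifies one release for a fixed deletion set; Kuang and Xia [6] study certificates for an entire adaptive sequence of releases. We also do not claim that the rate is optimal. For smooth losses, a better dependence on $m/n$ is known [9].

## A Proof of Theorem 1

**Lemma 2** (Comparison of minimizers). *Let $\Phi$ be $\mu$-strongly convex on a convex set $K$. Suppose that $x$ minimizes $\Phi$ on $K$, that $y$ minimizes $\Phi+\psi$ on $K$, and that $\psi$ is differentiable at $y$. Then $\mu\|x-y\|\le\|\nabla\psi(y)\|$.*

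*Proof.* Put $\phi(t)=\Phi(y+t(x-y))$ for $t\in[0,1]$. Minimality of $x$ gives $\phi'(1^-)\le0$. Minimality of $y$ gives $\phi'(0^+)+\langle\nabla\psi(y),x-y\rangle\ge0$. By strong convexity,
$$\mu\|x-y\|^2\le\phi'(1^-)-\phi'(0^+)\le\|\nabla\psi(y)\|\,\|x-y\|.\qquad∎$$

### A.1 Proof of Lemma 1: closeness to the retrained model

By (1) and (3), on $\Theta$ we have $\|\nabla h\|\le\tau L$ and $\|\nabla^2h\|\le\tau C$. For the gradient bound when $w=1/(n-m)$, note that $\sum_ia_i=0$, so $\ell$ may be replaced by $g$ in (1).

Write $y=\hat\theta_{n,-U}$. Lemma 2 with $K=\Theta$, $\Phi=F_n$ and $\psi=-h$ gives $\|\hat\theta_n-y\|\le\tau L/\mu$. Hence $\|y-\theta_0\|\le R$.

By (2), $\bar\theta$ minimizes the $\mu$-strongly convex function
$$Q(\theta)=\langle\nabla g_n(\theta_0)-\nabla h(\theta_0),\theta\rangle+\tfrac12\|\theta-\theta_0\|_H^2+r(\theta),$$
while $y$ minimizes $F_{n,-U}=g_n-h+r$. The term $r$ cancels from $\psi=F_{n,-U}-Q$. Lemma 2 with $K=\mathbb R^d$ and $\Phi=Q$, followed by Taylor's theorem on the segment $[\theta_0,y]\subseteq\Theta$, gives
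$$\begin{aligned}\mu\|\bar\theta-y\|&\le\|\nabla g_n(y)-\nabla g_n(\theta_0)-H(y-\theta_0)\|+\|\nabla h(y)-\nabla h(\theta_0)\|\\&\le\tfrac12MR^2+\tau CR=\mu(\Delta-\eta).\qquad∎\end{aligned}$$

### A.2 Proof of the excess risk bounds

Draw a test point $z_0\sim\mathcal D$ independently of everything else. Let $\theta^+$ minimize
$$F_{n+1}:=\frac1{n+1}\sum_{i=0}^nf(z_i,\cdot)=F_n+\frac{g(z_0,\cdot)-g_n}{n+1}.$$
Lemma 2 with $K=\Theta$ and $\Phi=F_n$ gives $\|\hat\theta_n-\theta^+\|\le2L/(\mu n)$. Combining this with (4), $\tau\le2m/n$ and $\mathbb E\|\sigma\|\le c\sqrt d$, we get
$$\mathbb E\|\tilde\theta-\theta^+\|\le c\sqrt d+\Delta+\frac{4mL}{\mu n}.\tag{7}$$

The minimizer $\theta^+$ is unique, hence symmetric in the i.i.d. points $z_0,\dots,z_n$. Therefore
$$\mathbb E f(z_0,\theta^+)=\mathbb E F_{n+1}(\theta^+)\le\mathbb EF_{n+1}(\theta^*)=F(\theta^*).$$
Since $\tilde\theta$ is independent of $z_0$,
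$$\mathbb EF(\tilde\theta)-F(\theta^*)\le\mathbb E\big[f(z_0,\tilde\theta)-f(z_0,\theta^+)\big].\tag{8}$$
In case (b), the integrand is at most $L\|\tilde\theta-\theta^+\|$, and (7) gives (6).

In case (c), inequality (8) holds equally with $p=P(\tilde\theta)$ in place of $\tilde\theta$. Using first that $g$ is $L$-Lipschitz on $\Theta$ and then the minimality in (5),
$$f(z_0,p)-f(z_0,\theta^+)\le L\|\tilde\theta-\theta^+\|+\big[L\|p-\tilde\theta\|+r(p)-r(\theta^+)\big]\le2L\|\tilde\theta-\theta^+\|.$$
Now (7) gives twice the bound (6). ∎

### A.3 Proof of the unlearning guarantee

Fix $S$, $U$ and the learner's output in each run. The two runs are Gaussian with covariance $c^2I$ and means $\bar\theta$ and $A(S\setminus U)$. By (4), the means are at most $\Delta$ apart. What remains is the standard Gaussian mechanism calculation.

Let $k=\sqrt{2\ln(1.25/\delta)}$, and let $\alpha c$ be the distance between the means, so that $\alpha\le\epsilon/k$. Under either law, its log-likelihood ratio against the other is distributed as $\alpha Z+\alpha^2/2$, where $Z\sim\mathcal N(0,1)$. As $\epsilon\le 1$, this exceeds $\epsilon$ with probability at most $\Pr(Z>t)$, where $t=k-\frac1{2k}$. If $t\ge0$, then
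$$\Pr(Z>t)\le\tfrac12e^{-t^2/2}\le\tfrac12e^{(1-k^2)/2}=\tfrac{\sqrt e}{2.5}\,\delta<\delta.$$
If $t<0$, then $k^2<\frac12$, so $\delta>0.97$. Also $k>\frac23$ gives $t>-0.1$, so $\Pr(Z>t)<0.55<\delta$.

Thus, outside an event of probability $\delta$, the density ratio is at most $e^\epsilon$. This gives both inequalities of Definition 1. They are preserved by averaging over any randomness in the learner, which proves (a). They are also preserved by applying the fixed map $P$ to both runs, which completes (c). ∎
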